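# Limits of Higher Order Inference in Batched Bandits with Vanishing Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Edgeworth expansions, applied batch by batch, approximate the distribution of a bandit test statistic from a few moments of the noise. Their guarantees rely on clipping the assignment probabilities. We determine how far clipping can be relaxed for the null distribution of the batched OLS statistic. Our setting has two arms, a fixed number $S$ of batches of size $n$, known variance, and noise with a bounded density and an exponential moment.

For odd $p$ and any algorithm that samples both arms in each batch, the smallest Kolmogorov error attainable from $p$ moments equals a negative moment of the arm counts, up to logarithmic factors. For Thompson sampling with at least $m$ pulls per arm and batch, accuracy at a fixed nonzero critical value saturates. For every $p\ge6$ the optimal error is $n^{-1+o(1)}$ if $m=o(\log n)$. It is $n^{-\gamma_S+o(1)}$ if $\log n\ll m=n^{o(1)}$, where
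$$\gamma_S=\frac{S(2S-3)}{2S^2-4S+1}.$$
We also treat polynomial $m$ and inflated posterior variances. The backward Edgeworth scheme attains each of these lower bounds.

## 1 Introduction

Bandit algorithms move observations away from arms that look inferior, so post-experimental inference often rests on few samples of some arm. The usual remedy is to clip the assignment probabilities. Under clipping, the batched OLS (BOLS) statistic is asymptotically normal [10]. The paper [1] goes beyond normality by inserting an Edgeworth expansion for each batch into a backward recursion, a scheme developed further in [8]. With $p$ moments, its error is $o(n^{-(p-2)/2})$. Unbalanced allocations are removed by a truncation, whose probability is assumed in [1] to decay faster than every power of $n$. That paper closes with the hope that higher-order inference will allow more aggressive algorithms.

Two lines of work bear on this hope. The first lets the clipping level vanish and proves first-order limit theorems [10, 5, 7]. The closest to us is [7], which gives upper bounds, in terms of the clipping level, on the first-order error in two-stage experiments. The second studies fully sequential algorithms. Rare starvation of an arm gives optimized algorithms polynomial regret tails [4], and Thompson sampling has unstable arm counts that variance inflation can stabilize [6, 9]. Outside the bandit literature, negative moments of the sample size appear in upper bounds for expansions whose sample size is independent of the data [2].

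To our knowledge, these results leave two questions open.

1. **What should replace clipping?** We would like a condition on the algorithm that is both necessary and sufficient for a given order of accuracy.

2. **Can more moments make up for less exploration?** Under the null hypothesis Thompson sampling rarely starves an arm, so a longer or better expansion might still be accurate.

The following consequence of our theorems shows that rare starvation matters.

**Example 1.** *Run Thompson sampling for three batches on two equal arms, with at least $\lceil n^{1/8}\rceil$ pulls of each arm per batch. Let the noise be standardized $\Gamma(2,1)$, as in [1]. At the critical value $1.96$, the expansion with five moments has error $n^{-11/8+o(1)}$. The guarantee $o(n^{-3/2})$ available under constant clipping therefore fails. No other formula based on five moments has a better worst-case exponent.*

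Theorem 1 answers the first question for odd $p$, uniformly over critical values. Theorem 2 answers the second for Thompson sampling at a fixed nonzero critical value. It gives the threshold beyond which the usual rate is lost, and the exact exponent beyond that threshold. The exponent jumps when the number of forced pulls passes $\log n$.

Section 2 sets up the model, Section 3 states the results, Section 4 evaluates the exponents, and Section 5 concludes. Proofs are in Appendices A and B.

Two restrictions apply throughout. (i) We treat two arms, known variance and a fixed number of batches, under the null hypothesis. (ii) The lower bounds concern approximations to the law of BOLS from finitely many moments. They do not cover other statistics, or methods that use the whole noise distribution.

## 2 Setup

### 2.1 Batched Bandit Framework

Fix $S\ge2$ and $K\ge3$. A pull of arm $k\in\{1,2\}$ yields the reward $\beta_k+\epsilon$, where the noises are i.i.d. with law $F$. Let $\mathcal F$ be the class of laws with mean $0$, variance $1$, a density bounded by $K$, and $Ee^{|\epsilon|/K}\le K$. We work under $\beta_1=\beta_2$ and take the common value to be $0$.

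Batch $s$ has $N_s\in\{1,\dots,n-1\}$ pulls of arm 1 and $n-N_s$ pulls of arm 2. Put
$$\alpha_s=N_s/n,\qquad M_s=\min(N_s,n-N_s).$$
Let $U_s$ and $V_s$ be the reward sums of the two arms in batch $s$, each divided by the square root of its count. Write $W_s=(U_s,V_s)$, $W=(W_1,\dots,W_S)$ and $\mathcal H_s=(N_j,W_j)_{j\le s}$. An *algorithm* is a sequence of probability kernels $q_s(\cdot\mid\mathcal H_{s-1})$ for $N_s$, which may depend on $n$.

The BOLS statistic for the arm difference [10] is
$$T=\frac{X_S}{\sqrt S},\qquad X_s=\sum_{j\le s}Z_j,\qquad Z_j=\sqrt{1-\alpha_j}\,U_j-\sqrt{\alpha_j}\,V_j .$$
We want to approximate $G_F(x)=P_F(T\le x)$.

We write $E_0$ for expectation under standard normal noise. In that case $W_s$ is standard normal given $(\mathcal H_{s-1},N_s)$, whatever the algorithm. Hence $W\sim N(0,I_{2S})$, and the $Z_s$ are i.i.d. $N(0,1)$.

**Example 2** (Thompson sampling with floor $m$)**.** *Let $A_s=\sum_{j\le s}\alpha_j$ and $I_s=A_s(s-A_s)/s$. The standardized difference of the pooled sample means after batch $s$ is*
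$$D_s=\sqrt{I_s}\sum_{j\le s}\Big(\frac{\sqrt{\alpha_j}\,U_j}{A_s}-\frac{\sqrt{1-\alpha_j}\,V_j}{s-A_s}\Big),\qquad D_0=0. \tag{1}$$
*For an integer $1\le m\le n/4$ and a constant $\tau>0$, the algorithm draws*
$$N_s=m+\mathrm{Bin}(n-2m,\pi_s),\qquad \pi_s=\Phi(D_{s-1}/\sqrt\tau). \tag{2}$$

For $\tau=1$ this is Gaussian Thompson sampling with a flat prior. In general the posterior variance is multiplied by $\tau$. The forced pulls clip the allocation at level $m/n$, and $m=1$ is the smallest floor that keeps $T$ defined.

### 2.2 Moment-Based Approximation with Backwards Induction

Fix an integer $p\ge2$ and put
$$a=(p-1)/2 .$$
Let $H_j$ be the Hermite polynomials, and let $Q_0=1$, $Q_1=\kappa_3H_3/6,\dots$ be the Edgeworth polynomials of $F$, where $\kappa_3=E\epsilon^3$. For $i\ge1$, the polynomial $Q_i$ is a linear combination of $H_{i+2},\dots,H_{3i}$ determined by the first $i+2$ moments. Its coefficient on $H_{3i}$ is $(\kappa_3/6)^i/i!$.

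Given $N_s=N$, let $P_N$ be the density of $W_s$. The expansion of [1, Proposition 1], written in terms of the arm counts, is
$$\Psi_{p,N}(u,v)=\phi(u)\phi(v)\sum_{i+j\le p-2}N^{-i/2}(n-N)^{-j/2}Q_i(u)Q_j(v).$$
Without truncation, the backward recursion of [1] returns
$$\widehat G_{p,F}(x)=\sum_{N_1,\dots,N_S}\int 1_{\{T\le x\}}\prod_{s=1}^S q_s(N_s\mid\mathcal H_{s-1})\,\Psi_{p,N_s}(W_s)\,dW. \tag{3}$$
We compare its error with the smallest error attainable from the same information:
$$\mathrm{Err}_p(x)=\sup_{F\in\mathcal F}|G_F(x)-\widehat G_{p,F}(x)|,$$
$$\mathrm{Opt}_p(x)=\inf_{\Gamma}\sup_{F\in\mathcal F}\big|G_F(x)-\Gamma(E_F\epsilon,\dots,E_F\epsilon^p)\big|.$$
The function $\Gamma$ is arbitrary and may depend on $n$, $x$ and the algorithm. Thus $\mathrm{Opt}_p\le\mathrm{Err}_p$, and lower bounds on $\mathrm{Opt}_p$ also apply to truncated versions of (3).

## 3 Main Result: Optimal Accuracy under Vanishing Clipping

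Our first result reduces uniform accuracy to a quantity computed under Gaussian noise:
$$\mathcal E_p=\sum_{s=1}^S E_0\big[M_s^{-a}\big].$$

**Theorem 1.** *There are constants $C$ and $n_0$, depending only on $(S,p,K)$, such that for every algorithm and all $n\ge n_0$,*
$$\sup_x\mathrm{Err}_p(x)\le(\log n)^C\,\mathcal E_p .$$
*If $p$ is odd, then also*
$$\sup_x\mathrm{Opt}_p(x)\ge(\log n)^{-C}\,\mathcal E_p .$$

For odd $p$, the rate $n^{-a+o(1)}$ is therefore attainable uniformly in $x$ if and only if $E_0(n/M_s)^a=n^{o(1)}$ in every batch. A standard change of measure turns this into a requirement on exploration.

**Corollary 1.** *Let $p$ be odd, and suppose that $\sup_x\mathrm{Opt}_p(x)\le n^{-a+o(1)}$. Run the same algorithm with Gaussian noise and arm means $\pm\Delta/2$. Then, uniformly in $\Delta$,*
$$E[\log M_s]\ge(1-o(1))\log n-\frac{(s-1)n\Delta^2}{4(p-1)} .$$

A test uses a fixed critical value, where the error can be polynomially smaller than its supremum over $x$. Consider Example 2 with $m=m_n$ such that
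$$\frac{\log m}{\log n}\to\mu\in[0,1). \tag{4}$$
Define
$$e(g)=\mu a+(1-\mu)\min(a,\tau g)\quad(g>0),\qquad \gamma_S=\frac{S(2S-3)}{2S^2-4S+1}.$$

**Theorem 2.** *Consider Thompson sampling under (4), in one of the following two regimes:*
$$g_*=\begin{cases}1&\text{if } m/\log n\to0,\\ \gamma_S&\text{if } m/\log n\to\infty.\end{cases}$$

**(a)** *For every fixed $x$, $\ \mathrm{Err}_p(x)\le n^{-e(g_*)+o(1)}$.*

**(b)** *If $x\ne0$ and $a>\tau g_*$, then $\mathrm{Opt}_p(x)\ge n^{-e(g_*)-o(1)}$.*

*In particular, at any fixed $x\neq0$, the rate $n^{-(p-1)/2+o(1)}$ is attainable from $p$ moments if and only if $p-1\le2\tau g_*$.*

The point $x=0$ must be excluded, because $G_F(0)=1/2$ by symmetry. For polynomial floors, the scheme (3) has exactly this error for each skewed noise law.

**Proposition 1.** *Consider Thompson sampling under (4). Suppose that $\mu>0$, $a>\tau\gamma_S$ and $x\ne0$. For every fixed $F\in\mathcal F$ with $\kappa_3\neq0$,*
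$$|G_F(x)-\widehat G_{p,F}(x)|=n^{-e(\gamma_S)+o(1)}.$$

**Remark 1.** *The constant $\gamma_S$ has a geometric meaning. An arm is starved when $|D_{s-1}|$ is of order $\sqrt{\log n}$, and such a deviation typically pushes $T$ far into a tail. It affects $G_F(x)$ only if the remaining noise brings $T$ back to $x$. On the most likely path of this kind, one arm receives almost all pulls after the first batch, and the other reaches its floor in the last batch. For that allocation, $D_{S-1}$ and $T$ have squared correlation*
$$\rho^2=\frac{S-1}{S(2S-3)},\qquad\text{and}\qquad\gamma_S=\frac1{1-\rho^2}.$$
*If $m=o(\log n)$, a single large reward in the starved batch can bring $T$ back with probability $n^{-o(1)}$. This is why $\gamma_S$ is then replaced by $1$.*

## 4 Numerical Values

Table 1 evaluates Theorem 2 for ordinary Thompson sampling. The entries are exact and involve no simulation. The first two rows are the same for every $p\ge6$.

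**Table 1:** Exponent $e$ of the optimal error $n^{-e+o(1)}$, for $\tau=1$, $p=7$ and fixed $x\ne0$. The classical exponent is $3$.

| Floor | $S=2$ | $S=3$ | $S=4$ |
|---|---|---|---|
| $m=o(\log n)$ | $1$ | $1$ | $1$ |
| $m=\lceil\log^2n\rceil$ | $2$ | $9/7$ | $20/17$ |
| $m=\lceil\sqrt n\,\rceil$ | $5/2$ | $15/7$ | $71/34$ |

## 5 Discussions

In this model, the backward scheme of [1] makes optimal use of the noise moments wherever our lower bounds apply. Further accuracy for BOLS must come from the design or from more information about the noise. Theorem 2 identifies two design changes that help. Raising the floor from $1$ to $\log^2 n$ improves the saturation level by a power of $n$. With that floor, a variance multiplier $\tau\ge(p-1)/(2\gamma_S)$ restores the classical exponent, and no smaller multiplier does.

We have not determined the exponent when $m\asymp\log n$. The cases of estimated variance and of more than two arms also remain open.

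## A Formal framework and proofs for general algorithms

In this appendix, constants do not depend on $n$, $x$, $F$ or the algorithm, and $n$ is large. We write $\phi_\lambda$ and $\Phi_\lambda$ for the density and distribution function of $N(0,\lambda)$.

### A.1 Expansion for one batch

**Lemma 1.** *Let $F\in\mathcal F$, $1\le N\le n-1$ and $M=\min(N,n-N)$.*

**(a)** *We have $|\Psi_{p,N}(w)|\le C(1+|w|)^{3p}e^{-|w|^2/2}$ and $\int|P_N-\Psi_{p,N}|\le CM^{-a}$.*

**(b)** *For each $\theta\in(0,1)$ there are $c_\theta,C_\theta>0$ such that $\int_{|w|>u}P_N\le4e^{-u^2/8}$ for $0\le u\le\sqrt{c_\theta M}$, and*
$$\int_{|w|^2\le c_\theta M}e^{\theta|w|^2/2}\big(P_N+M^a|P_N-\Psi_{p,N}|\big)\,dw\le C_\theta .$$

*Proof.* (a) The first bound holds because every moment is bounded on $\mathcal F$. The second is classical, and we check its uniformity.

Let $f_N$ be the density of a standardized sum of $N$ noises. Put $\xi=f_N-\phi\sum_{i\le p-2}N^{-i/2}Q_i$. By [3, Theorem 9.10], its Fourier transform satisfies
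$$|\hat\xi(t)|+|\hat\xi{}'(t)|\le CN^{-a}(1+|t|)^{3p}e^{-t^2/4}\qquad(|t|\le c\sqrt N),$$
with constants depending only on $p$ and a bound on $E|\epsilon|^{p+1}$.

For $|t|\ge c$ and any real $b$, the set $\{|y|\le2:\cos(ty-b)>1-\eta\}$ has length at most $C\sqrt\eta$. For a small fixed $\eta>0$ it thus has $F$-probability at most $1/4$. Since $P(|\epsilon|>2)\le1/4$, we obtain $|\hat f_1(t)|\le1-\eta/2$ for $|t|\ge c$.

We also have $\int|\hat f_1|^2\le2\pi K$ and $|\hat f_1'|\le1$. For $N\ge2$, the $L^2$ norms of $\hat\xi$ and $\hat\xi{}'$ on $|t|>c\sqrt N$ are therefore at most $Ce^{-c'N}$. The inequality
$$\|\xi\|_1\le C(\|\hat\xi\|_2+\|\hat\xi{}'\|_2) \tag{5}$$
now gives $\|\xi\|_1\le CN^{-a}$. This bound is trivial for $N=1$. Multiplying the expansions for the two arms and discarding the terms with $i+j\ge p-1$ proves (a).

(b) Choose $\max(\theta,1/2)<\theta'<\theta''<1$. Uniformly on $\mathcal F$, we have $\log Ee^{t\epsilon}\le t^2(1+C|t|)/2$ for small $|t|$. Chernoff's bound gives
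$$\int_{|y|>u}f_N\le2e^{-\theta''u^2/2}\qquad(0\le u\le\sqrt{c_\theta N}).$$
This yields the tail bound. It also yields $\int_{|w|^2\le c_\theta M}e^{\theta'|w|^2/2}P_N\le C$.

Apply (a) with an order $k\ge p$. By Hölder's inequality,
$$\int_{|w|^2\le c_\theta M}e^{\theta|w|^2/2}|P_N-\Psi_{k,N}|\le C_kM^{-(k-1)(1-\theta/\theta')/2}.$$
For a large fixed $k$, this is at most $CM^{-a}$. Finally, $|\Psi_{k,N}-\Psi_{p,N}|\le CM^{-a}(1+|w|)^{3k}e^{-|w|^2/2}$. □

### A.2 Backward propagation of errors

We use Lindeberg's replacement argument. Let $\Lambda_s$ be the signed measure on histories built from the kernels $q_j$ and the following densities for $W_j$:

- $\Psi_{p,N_j}$ for $j<s$;
- $P_{N_s}-\Psi_{p,N_s}$ for $j=s$;
- $P_{N_j}$ for $j>s$.

Telescoping gives
$$G_F(x)-\widehat G_{p,F}(x)=\sum_{s=1}^S\int1_{\{T\le x\}}\,d\Lambda_s. \tag{6}$$
Both $P_N$ and $\Psi_{p,N}$ integrate to one. Hence every bounded function of $\mathcal H_{s-1}$ has $\Lambda_s$-integral zero.

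### A.3 A perturbation with matching moments

We compare Gaussian noise with laws that have the same first $p$ moments. Markov's polynomial inequality lets us work with only the derivative along such a family.

Let $r\ge p+1$ be a fixed integer. Suppose that either $\lambda=1/2$, or $r$ is even and $1\le\lambda=o(\log n)$. Put
$$b_s=\sqrt{\frac{1-\alpha_s}{N_s}},\qquad\bar b_s=\sqrt{\frac{\alpha_s}{n-N_s}},\qquad\sigma_s^2=S-s+1+(\lambda-1)b_s^2,$$
and define $\bar\sigma_s^2$ in the same way from $\bar b_s$. With $y=x\sqrt S$, set
$$\mathcal D(x)=\sum_{s=1}^SE_0\Big[N_s(-b_s)^r\,\Phi^{(r)}_{\sigma_s^2}(y-X_{s-1})+(n-N_s)\,\bar b_s^{\,r}\,\Phi^{(r)}_{\bar\sigma_s^2}(y-X_{s-1})\Big]. \tag{7}$$

**Lemma 2.** *For every algorithm and every $x$,*
$$|\mathcal D(x)|\le Ce^{C\lambda}(\log n)^2\,\mathrm{Opt}_p(x)+n^{-a-1}.$$

*Proof.* Let
$$\nu(u)=(-1)^r\phi_\lambda^{(r)}(u)=\lambda^{-(r+1)/2}(H_r\phi)(u/\sqrt\lambda),$$
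and let $F_\delta$ have density $\phi+\delta\nu$. The moments of $\nu$ of orders $0,\dots,r-1$ vanish.

*Step 1: admissibility.* We claim that $F_\delta\in\mathcal F$ for $0\le\delta\le\delta_1:=ce^{-C\lambda}$.

If $\lambda=1/2$, then $|\nu|\le C\phi$, so the density is nonnegative. In the other case $\nu$ is bounded, and it is nonnegative outside an interval $|u|\le C\sqrt\lambda$. On that interval $\phi\ge ce^{-C\lambda}$, so the density is again nonnegative.

By Cauchy–Schwarz, $\int e^{|u|/K}|\nu|\le Ce^{C\lambda}$. Since $\int e^{|u|/K}\phi\le2e^{1/18}<K$ and $\phi<1$, the remaining constraints hold for suitable $c$ and $C$.

Put $\varrho(\delta)=G_{F_\delta}(x)-\Phi(x)$. The laws $F_\delta$ and $F_0$ share their first $p$ moments, and $G_{F_0}=\Phi$. Therefore
$$|\varrho(\delta)|\le2\,\mathrm{Opt}_p(x)\qquad(0\le\delta\le\delta_1). \tag{8}$$

*Step 2: the derivative.* The function $\varrho$ is a polynomial in $\delta$. By the product rule, $\varrho'(0)$ is a sum of terms in which one noise variable has signed density $\nu$ and all others are Gaussian.

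Suppose this variable lies in batch $s$ and has coefficient $b\in\{b_s,-\bar b_s\}$ in $Z_s$. The variables $Z_{s+1},\dots,Z_S$ are standard normal and independent of $\mathcal H_s$. Given $(\mathcal H_{s-1},N_s)$, the term therefore equals
$$\int\nu(u)\,\Phi_{S-s+1-b^2}(y-X_{s-1}-bu)\,du=(-b)^r\,\Phi^{(r)}_{S-s+1+(\lambda-1)b^2}(y-X_{s-1}),$$
by integration by parts. Summing gives $\varrho'(0)=\mathcal D(x)$.

*Step 3: a bound for complex $\delta$.* The Fourier transform of $\phi+\delta\nu$ is
$$\chi(t)=e^{-t^2/2}+\delta(it)^re^{-\lambda t^2/2}.$$
There is $\delta_0>0$, depending only on $r$, such that for complex $|\delta|\le\delta_0$,
$$|\chi(t)|\le e^{-t^2/4}(1+|\delta||t|^r)\le e^{-t^2/8},\qquad|\chi'(t)|\le C.$$
Apply (5) to $\chi(t/\sqrt N)^N$. For $N\ge2$, the standardized $N$-fold convolution has $L^1$ norm at most $C\sqrt N$. The same bound is immediate for $N=1$. Integrating the batches in reverse order gives $|\varrho(\delta)|\le B:=Cn^S$ on $|\delta|\le\delta_0$.

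*Step 4: extrapolation.* We may assume $\delta_1\le\delta_0/2$. By Cauchy's estimates, the Taylor polynomial of degree $d$ differs from $\varrho$ by at most $B2^{-d}$ on $[0,\delta_1]$. Markov's inequality states that a polynomial $P$ of degree at most $d$ satisfies $|P'(0)|\le2d^2\delta_1^{-1}\sup_{[0,\delta_1]}|P|$. With (8), this gives
$$|\varrho'(0)|\le2d^2\delta_1^{-1}\big(2\,\mathrm{Opt}_p(x)+B2^{-d}\big).$$
Since $\delta_1\ge1/n$, taking $d=\lceil C\log n\rceil$ with $C$ large completes the proof. □

### A.4 Proofs of Theorem 1 and Corollary 1

*Upper bound.* By (6) and Lemma 1(a),
$$\mathrm{Err}_p(x)\le C\sum_sE_0\big[(1+|W|)^{3pS}M_s^{-a}\big].$$
For a large constant $C$, the event $|W|^2>C\log n$ contributes at most $n^{-a}\le\mathcal E_p$. On its complement, the polynomial factor is bounded by a power of $\log n$.

*Lower bound.* Take $\lambda=1/2$ and $r=p+1$, which is even. The two weights in (7) are
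$$N_s^{-a}(1-\alpha_s)^{r/2}\qquad\text{and}\qquad(n-N_s)^{-a}\alpha_s^{r/2}.$$
They lie in $[0,1]$, and their sum is at least $2^{-r/2}M_s^{-a}$. For all $z$ and $\sigma>0$ we have $\int y^p\,\Phi_{\sigma^2}^{(p+1)}(y-z)\,dy=(-1)^pp!$. Hence
$$\Big|\int y^p\,\mathcal D(y/\sqrt S)\,dy\Big|\ge c\,\mathcal E_p .$$

The variances in (7) lie in $[1/2,S]$, and $X_{s-1}\sim N(0,s-1)$. Thus $|\mathcal D(y/\sqrt S)|\le Ce^{-cy^2}$, and the region $|y|>C\sqrt{\log n}$ contributes at most $n^{-a-1}$ to the integral. It follows that
$$\sup_x|\mathcal D(x)|\ge c(\log n)^{-(p+1)/2}\mathcal E_p.$$
Lemma 2 and the bound $\mathcal E_p\ge n^{-a}$ finish the proof of Theorem 1. □

*Proof of Corollary 1.* Theorem 1 gives $\log E_0(n/M_s)^a=o(\log n)$. The Kullback–Leibler divergence of the law of $(\mathcal H_{s-1},N_s)$ under the means $\pm\Delta/2$ from its null law is $(s-1)n\Delta^2/8$. By the Donsker–Varadhan inequality,
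$$a\,E\log(n/M_s)\le(s-1)n\Delta^2/8+\log E_0(n/M_s)^a .$$
Dividing by $a$ proves the claim. □

## B Proofs for Thompson sampling

Assume (2) and (4), and fix $x$. Constants and $o(1)$ terms may now depend on $x$, $\tau$ and the sequence $m_n$. They are uniform in $F$, except in Section B.4.

Exchanging the arms maps $(N_s,U_s,V_s)$ to $(n-N_s,V_s,U_s)$ and changes the signs of $D_s$, $X_s$ and $T$. It preserves the true law and the signed measure in (3). In particular, the errors at $x$ and $-x$ have the same absolute value.

### B.1 The cost of starving an arm

Put $\ell=4\log^2n$. Let $\mathcal G_0$ be the event that $|\alpha_1-1/2|\le n^{-1/4}$ and, for all $s$,
$$\frac{N_s}{m+n\pi_s}\in[\ell^{-1},\ell],\qquad\frac{n-N_s}{m+n(1-\pi_s)}\in[\ell^{-1},\ell]. \tag{9}$$
Given any history, each of these requirements fails with probability at most $Ce^{-c\log^2n}$. Indeed, outside an event of that probability, Chernoff's bounds give the following. A binomial variable with mean at least $\log^2n$ is within a factor $2$ of its mean. One with a smaller mean is at most $2\log^2n$. Either case implies (9), because $1\le m\le n/4$.

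Let
$$\mathcal G=\mathcal G_0\cap\{|W|^2\le16S(a+1)\log n\},$$
$$\mathcal A_s=\{D_{s-1}<0,\ T>x\}\cup\{D_{s-1}\ge0,\ T\le x\}.$$
Recall that $1-1/\gamma_S=\rho^2<1/(2S-3)$. Fix a number $\gamma'>\gamma_S$ with $1-1/\gamma'\le1/(2S-3)$.

**Lemma 3.** *Let $(\log n)^{1/4}\le h=o(\sqrt{\log n})$ and $\theta\in(0,1]$. Uniformly on $\mathcal G$, for every $s$,*
$$M_s^{-a}\le n^{-e(\theta)+o(1)}\exp(\theta|W|^2/2), \tag{10}$$
$$M_s^{-a}\,1_{\mathcal A_s}\le n^{-e(\theta\gamma_S)+o(1)}\exp(\theta|W|^2/2), \tag{11}$$
$$N_s^{-a}\,1_{\{X_{s-1}\ge-h\}}\le n^{-e(\theta\gamma')+o(1)}\exp(\theta|W|^2/2). \tag{12}$$
*These bounds hold for any real $a>0$, with $e(\cdot)$ defined from that $a$.*

*Proof. Step 1: inner products.* Freeze the realized allocation $(\alpha_1,\dots,\alpha_S)$. Then $D_l$ and $X_k$ are linear forms in $W$, which we identify with their coefficient vectors. From (1), for $1\le j\le l\le k$,
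$$\|D_l\|=1,\qquad\|X_k\|^2=k,\qquad\langle D_j,D_l\rangle=\sqrt{\frac{I_j}{I_l}},\qquad\langle D_l,X_k\rangle=\frac{\sum_{i\le l}\sqrt{\alpha_i(1-\alpha_i)}}{\sqrt{I_l}}. \tag{13}$$
Since $1/I_l=1/A_l+1/(l-A_l)$, the sequence $I_l$ is nondecreasing. Also $I_l\le l/4$, and $I_1\to1/4$ on $\mathcal G_0$.

Write $D^-=\max(-D,0)$. Suppose that a unit form $L$ has $\langle L,D_l\rangle=\kappa\ge0$ and $L(W)\ge-h$. The form $D_l-\kappa L$ has norm $\sqrt{1-\kappa^2}$, so
$$D_l^-\le\sqrt{1-\kappa^2}\,|W|+h. \tag{14}$$

*Step 2: two cases.* Let $1\le l\le S-1$ and $k\in\{l,S\}$, and suppose that $X_k\ge-h$.

If $D_j\ge-h$ for some $1\le j<l$, take $L=D_j$. Then
$$\kappa^2=\frac{I_j}{I_l}\ge\frac1l-o(1)\ge\frac1{2S-3}-o(1).$$

Otherwise, (9) gives $\alpha_j\le\ell\,\big(m/n+\Phi(-h/\sqrt\tau)\big)\to0$ for $2\le j\le l$. Hence $I_l\to(2l-1)/(4l)$. Take $L=X_k/\sqrt k$. By (13),
$$\kappa^2=\frac{l}{(2l-1)k}+o(1).$$
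The leading term is at least $\rho^2$ if $k=S$, and at least $1/(2S-3)$ if $k=l$.

In both cases (14), with $l=s-1$, yields
$$D_{s-1}^-\le(g^{-1/2}+o(1))|W|+h, \tag{15}$$
where $g=\gamma_S$ if $X_S\ge-h$, and $g=\gamma'$ if $X_{s-1}\ge-h$. With $g=1$, inequality (15) always holds. For $s=1$ it holds for every $g$.

*Step 3: optimization.* Write $|W|^2=2u\log n$, so that $u$ is bounded on $\mathcal G$. Under (15) we have $\pi_s\ge n^{-u/(\tau g)-o(1)}$. By (9),
$$N_s^{-a}\exp(-\theta|W|^2/2)\le n^{-a\max\{\mu,\,1-u/(\tau g)\}-\theta u+o(1)}.$$
The function $a\max\{\mu,1-u/(\tau g)\}+\theta u$ is minimized over $u\ge0$ at $u=0$ or at $u=(1-\mu)\tau g$. Its minimum is $e(\theta g)$. This proves (12), and exchanging the arms gives (10).

On $\{D_{s-1}<0,\ T>x\}$ we have $X_S\ge-h$ for large $n$, and $n-N_s\ge n/(2\ell)$. Since $e(\cdot)\le a$, the bound (11) holds on this event. The other part of $\mathcal A_s$ is treated in the same way after exchanging the arms. □

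We have $E_0[\exp(|W|^2/2);\mathcal G]\le C(\log n)^S$, and $E_0[(1+|W|)^k;\mathcal G^c]=O(n^{-a})$ for every fixed $k$. Lemma 3 with $\theta=1$ therefore gives
$$\mathcal E_p\le n^{-e(1)+o(1)}, \tag{16}$$
$$E_0\big[(1+|W|)^kM_s^{-a};\mathcal A_s\big]\le n^{-e(\gamma_S)+o(1)}, \tag{17}$$
$$E_0\big[N_s^{-a};X_{s-1}\ge-h\big]\le n^{-e(\gamma')+o(1)}. \tag{18}$$

### B.2 Proof of Theorem 2(a)

If $m=o(\log n)$, combine Theorem 1 with (16).

Suppose that $m/\log n\to\infty$. In the $s$-th term of (6) we may subtract $1_{\{D_{s-1}<0\}}$ from the integrand. The difference has absolute value $1_{\mathcal A_s}$. Thus
$$|G_F(x)-\widehat G_{p,F}(x)|\le\sum_s|\Lambda_s|(\mathcal A_s).$$

Each density in $\Lambda_s$ has bounded $L^1$ norm, so $|\Lambda_s|(\mathcal G_0^c)\le Ce^{-c\log^2n}$. On $\mathcal G_0\setminus\mathcal G$, some batch has $|W_j|^2>16(a+1)\log n$. As $M_j\ge m\gg\log n$, the tail bounds in Lemma 1 show that this event has $|\Lambda_s|$-measure $O(n^{-a})$.

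Fix $\theta<1$. On $\mathcal G$ we have $|W_j|^2\le c_\theta M_j$ for all $j$ when $n$ is large. By (11),
$$|\Lambda_s|(\mathcal A_s\cap\mathcal G)\le n^{-e(\theta\gamma_S)+o(1)}\int M_s^a\prod_{j=1}^S\exp(\theta|W_j|^2/2)\,1_{\{|W_j|^2\le c_\theta M_j\}}\,d|\Lambda_s| .$$
Integrate the batches in reverse order. By Lemma 1, the integral is bounded uniformly in $n$ and $F$. Since $e(\cdot)$ is continuous, letting $\theta\uparrow1$ completes the proof. □

### B.3 Proof of Theorem 2(b)

We may take $x>0$. Put $y=x\sqrt S$ and
$$J_r(\sigma,z)=\int_{-y}^y\sigma^{-r-1}(H_r\phi)\Big(\frac{z+u}\sigma\Big)du .$$
Exchange the arms in the second term of (7), and use $\Phi_{\sigma^2}^{(r)}(-z)=(-1)^{r-1}\Phi_{\sigma^2}^{(r)}(z)$. This gives
$$\mathcal D(x)=\sum_sE_0\Big[N_s^{1-r/2}(1-\alpha_s)^{r/2}J_r(\sigma_s,-X_{s-1})\Big]. \tag{19}$$
The function $J_r$ is bounded for $\sigma^2\ge1/2$. Choose $C_r\ge1$ such that $H_r\ge1$ on $[C_r,\infty)$. Then
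$$J_r(\sigma,z)\ge2y\,\sigma^{-r-1}\phi\big((z+y)/\sigma\big)>0\qquad(z\ge y+C_r\sigma). \tag{20}$$
So the integrands in (19) are positive when $-X_{s-1}$ is large, and (18) controls the rest.

#### The regime $m/\log n\to\infty$

**Lemma 4.** *Suppose that $a>\tau\gamma_S$, and let $h=(\log n)^{1/4}$. Let $k_s(N,z)$ be measurable functions, possibly depending on $n$, such that:*

1. *they are uniformly bounded;*
2. *$k_s(N,z)\ge0$ for $N\le n/2$ and $z\ge h$;*
3. *$k_S(N,z)\ge\exp\{-(1+o(1))z^2/2\}$, uniformly for $\log n\le N\le n/2$ and $z\ge h$.*

*Then $\sum_sE_0[N_s^{-a}k_s(N_s,-X_{s-1})]\ge n^{-e(\gamma_S)-o(1)}$.*

*Proof.* An integrand can be negative only if $N_s>n/2$ or $X_{s-1}>-h$. By (18), these events contribute at most $Cn^{-a}+n^{-e(\gamma')+o(1)}$ in absolute value. Since $a>\tau\gamma_S$ and $\mu<1$, both $a$ and $e(\gamma')$ exceed $e(\gamma_S)$. It remains to bound the positive part of the term $s=S$ from below.

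Let $D_j^*$, $X_j^*$ and $I_j^*$ correspond to the allocation $(1/2,0,\dots,0)$. By (13), $\langle D^*_{S-1},X_S^*\rangle=\rho\sqrt S$. Define
$$w=-\gamma_S\Big(D_{S-1}^*-\frac{\rho}{\sqrt S}X_S^*\Big)\in\mathbb R^{2S}.$$
Then $|w|^2=\gamma_S$, $D_{S-1}^*(w)=-1$ and $X_S^*(w)=0$. The last two coordinates of $w$ are $(\zeta,0)$, where $\zeta=\gamma_S\rho/\sqrt S$. Writing $w'$ for the other coordinates, we obtain
$$X_{S-1}^*(w)=-\zeta,\qquad|w'|^2+\zeta^2=\gamma_S. \tag{21}$$
Moreover, $I_j^*\ge1/4$ and (13) imply
$$D_j^*(w)=-\gamma_S\,\frac{I_j^*-1/(4S)}{\sqrt{I_j^*I_{S-1}^*}}<0\qquad(1\le j\le S-1). \tag{22}$$

Fix $\mu'\in(\mu,1)$ and put $t=\sqrt{2\tau(1-\mu')\log n}$. Under Gaussian noise, the event
$$\mathcal T=\mathcal G_0\cap\{|(W_1,\dots,W_{S-1})-tw'|\le1\}$$
has probability at least $n^{-\tau(1-\mu')|w'|^2-o(1)}$.

On $\mathcal T$ we have $\alpha_1\to1/2$. Suppose that $(\alpha_1,\dots,\alpha_j)\to(1/2,0,\dots,0)$ uniformly on $\mathcal T$, for some $j\le S-1$. The coefficients in (1) then converge, so $D_j=t(D_j^*(w)+o(1))$. By (22) and (9), $\alpha_{j+1}\to0$. Induction gives, uniformly on $\mathcal T$,
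$$D_{S-1}=-(1+o(1))t,\qquad N_S=n^{\mu'+o(1)},\qquad-X_{S-1}=(1+o(1))\zeta t .$$
By condition 3 and (21), the event $\mathcal T$ contributes at least
$$n^{-a\mu'-\tau(1-\mu')(|w'|^2+\zeta^2)-o(1)}=n^{-a\mu'-\tau(1-\mu')\gamma_S-o(1)}.$$
Letting $\mu'\downarrow\mu$ proves the lemma. □

In (19), take $r=p+1$ and $\lambda=1/2$. Then $N_s^{1-r/2}=N_s^{-a}$, $\sigma_s^2\in[1/2,S]$ and $1-1/(2N_S)\le\sigma_S^2\le1$. By (20), the functions $(1-\alpha_s)^{r/2}J_r(\sigma_s,z)$ satisfy the conditions of Lemma 4. Hence $\mathcal D(x)\ge n^{-e(\gamma_S)-o(1)}$, and Lemma 2 gives the same bound for $\mathrm{Opt}_p(x)$.

#### The regime $m/\log n\to0$

Here $\mu=0$ and $a>\tau$, so $e(1)=\tau$. Take an even $r\ge p+1$, and let $\lambda=\sqrt{m\log n}$. Then $\lambda=o(\log n)$ and $\lambda/m\to\infty$.

Put $h=y+C_r\sqrt{S+\lambda}$, which is admissible in Lemma 3. Since $\sigma_s^2\le S+\lambda$, the integrands in (19) are nonnegative when $X_{s-1}\le-h$. Since $N_s^{1-r/2}\le N_s^{-a}$, the remaining parts are at most $n^{-e(\gamma')+o(1)}$ in absolute value, by (18). Here $e(\gamma')=\min(a,\tau\gamma')>\tau$.

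Now consider the term $s=2$. We have $D_1=X_1=Z_1\sim N(0,1)$. Let $t=\sqrt{2\tau\log n}$. On $\{-t-1\le Z_1\le-t\}$ we have $\pi_2\le1/(2n)$, so $N_2=m$ with conditional probability at least $1/2$. The event
$$\{-t-1\le Z_1\le-t,\ N_2=m\}$$
thus has probability $n^{-\tau+o(1)}$. On it,
$$\sigma_2^2\ge\lambda(1-m/n)/m\to\infty.$$
Therefore (20) gives $J_r(\sigma_2,-X_1)\ge n^{-o(1)}$. Also $m^{1-r/2}=n^{-o(1)}$.

It follows that $\mathcal D(x)\ge n^{-\tau-o(1)}$. Since $e^{C\lambda}=n^{o(1)}$, Lemma 2 yields $\mathrm{Opt}_p(x)\ge n^{-\tau-o(1)}$. This completes the proof of Theorem 2. □

### B.4 Proof of Proposition 1

Take $x>0$ and write $e_*=e(\gamma_S)$. Theorem 2(a), applied with $p+1$, gives
$$|G_F(x)-\widehat G_{p+1,F}(x)|\le n^{-e_*-\mu/2+o(1)}.$$
The upper bound in the proposition is Theorem 2(a), so it suffices to prove
$$|\widehat G_{p+1,F}(x)-\widehat G_{p,F}(x)|\ge n^{-e_*-o(1)}.$$

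By (3), this difference is the finite sum of the terms
$$E_0\Big[1_{\{T\le x\}}\prod_sN_s^{-i_s/2}(n-N_s)^{-j_s/2}Q_{i_s}(U_s)Q_{j_s}(V_s)\Big]\qquad\text{with }\max_s(i_s+j_s)=p-1.$$
Fix one term, and choose $s$ with $i_s+j_s=p-1$. The factor of the last batch with a nonzero index has conditional mean zero. We may therefore subtract $1_{\{D_{s-1}<0\}}$ from the indicator, which restricts the expectation to $\mathcal A_s$. Two kinds of term are then negligible.

- If another batch has a nonzero index, it supplies a factor of at most $m^{-1/2}$. By (17), the term is at most $n^{-e_*-\mu/2+o(1)}$ in absolute value.

- If $i_s,j_s\ge1$, the weight of batch $s$ is at most $Cn^{-1/2}M_s^{-(a-1/2)}$. Apply (17) with $a-1/2$ in place of $a$. The resulting exponent is $\mu a+(1-\mu)\min(a,\tau\gamma_S+1/2)$, which exceeds $e_*$.

The remaining terms have a single nonzero index. Exchange the arms in those with $j_s=p-1$, and use $1_{\{T\le x\}}+1_{\{T\ge-x\}}=1+1_{\{|T|\le x\}}$. Their sum becomes
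$$\sum_sE_0\big[N_s^{-a}Q_{p-1}(U_s)1_{\{|T|\le x\}}\big].$$

Write $Q_{p-1}=\sum_{j\le d}c_jH_j$ with $d=3(p-1)$. We have $c_d\ne0$ because $\kappa_3\neq0$. Gaussian integration by parts, conditionally on $(\mathcal H_{s-1},N_s)$, turns the sum into $c_d\sum_sE_0[N_s^{-a}k_s(N_s,-X_{s-1})]$, where
$$k_s(N,z)=\sum_{j\le d}\frac{c_j}{c_d}\Big(1-\frac Nn\Big)^{j/2}J_j\big(\sqrt{S-s+1},z\big).$$
These functions are uniformly bounded. Each is the integral over $[z-y,z+y]$ of the $N(0,S-s+1)$ density times a polynomial with bounded coefficients. For $N\le n/2$ the leading coefficient is bounded below by a positive constant, so the polynomial exceeds $1$ for all sufficiently large arguments, uniformly in $N$. Lemma 4 therefore applies and gives the required lower bound. □
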